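# Fundamental limits of learning deep attention networks from long sequences: A common threshold for the hidden layers and a hard phase in depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep attention networks with tied rank-one weights when the sequence length $M$ is large. In this limit the hidden layers drop out of the output, and we ask whether they can still be learned. They survive in fluctuations of order $M^{-1/2}$, which we map to a committee machine with random link functions. For $N$ sequences in dimension $D$, all hidden layers become learnable at one sharp threshold, $\kappa=NM/D=1$. Below it no estimator correlates with any of them. Above it a polynomial-time estimator correlates with all of them. We then derive the exact long-sequence limit of the state evolution of approximate message passing. At depth $L$ and unit skip connection, it reaches perfect recovery from an informed start when $\kappa>L$, but needs $\kappa=L^{2+o(1)}$ from an uninformed one.

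## 1 Introduction

Deep attention networks with tied low-rank weights are among the few multilayer sequence models whose learning can be analysed exactly. Troiani et al. (2025) map them to sequence multi-index models and derive the state evolution of generalized approximate message passing (GAMP). Solving it numerically for sequences of two tokens, they find that the last layer is learned first. At depth two they see no computational gap. At depth three the hidden layers appear to be learned together and at the same rate, and they conjecture that this is general.

Long sequences look very different. On infinitely many Gaussian tokens, an attention layer acts linearly (Castin et al., 2025): it stretches the tokens along its own weight vector. Different layers have nearly orthogonal weights, so the last layer does not notice the earlier ones, and the network reduces to a single layer. *Can the hidden layers still be learned, and from how many tokens?*

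Fix a depth $L=H+1\ge2$ and a skip connection $0<c\le1$. For $s\in\mathbb R^M$, let $A(s)_{ji}=e^{s_js_i}/\sum_ke^{s_js_k}$. Given weights $w_1,\dots,w_L\in\mathbb R^D$ and an input $x_0=x\in\mathbb R^{D\times M}$, the network is
$$x_l=x_{l-1}\Big[cI+A\big(x_{l-1}^\top w_l/\sqrt D\big)^{\top}\Big]\quad(l\le H),\qquad y=A\big(x_H^\top w_L/\sqrt D\big).\tag{1}$$
This is the rank-one model of Troiani et al. We normalize the softmax in the usual way, so that each token receives a convex combination of tokens, as in Boncoraglio et al. (2025). Layers $1,\dots,H$ are called *hidden*.

**Mapping deep attention to a committee with random links –** Introduce the indices $Z_l=x^\top w_l/\sqrt D\in\mathbb R^M$ and put $\beta_l=c^{2(l-1)}$. Starting from $T_0=I$, define
$$s_l=T_{l-1}Z_l,\qquad A_l=A(\sqrt{\beta_l}\,s_l),\qquad T_l=(I+A_l/c)T_{l-1},\qquad U=T_HZ_L .$$
Then $y=A(u)$ with $u=c^HU$. The label determines $U$ up to a global sign. Indeed $\log(y_{ji}/y_{jk})=u_j(u_i-u_k)$, and the cases $j=i,k$ give $(u_i-u_k)^2$, which is almost surely nonzero.

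We show that, for a typical token $j$,
$$\sqrt M\,(U_j-Z_{Lj})\approx\text{const}+\sum_{l=1}^H\Phi_l(Z_{lj}),\qquad \Phi_l(t)=\frac1c\sum_{n\ge1}g_{l,n}\frac{(\beta_lt)^n}{\sqrt{n!}},\tag{2}$$
where the $g_{l,n}$ are independent standard Gaussians. The hidden layers thus act in parallel, through links that are redrawn for every sequence. We write $\Phi(z)=\sum_l\Phi_l(z_l)$ for $z\in\mathbb R^H$.

**Main contributions –** Let $\kappa=NM/D$ be the number of training tokens per dimension.

- We prove that $\kappa=1$ is the statistical and the computational weak recovery threshold of every hidden layer. This holds at every depth and for any joint growth of $N$ and $M$ (Theorem 2.2).
- We reduce the state evolution, as $M\to\infty$, to a scalar channel. For $c=1$ all hidden layers have the same limiting learning curve (Theorem 2.3). With the first result, this proves the long-sequence form of the conjecture above.
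- For $c=1$ we show that depth opens a hard phase for GAMP, between $\kappa=L$ and $\kappa=L^{2+o(1)}$ (Theorem 3.1).

### Further related works

**Learning attention layers –** The high-dimensional analyses of Troiani et al. (2025) and, at extensive width, of Boncoraglio et al. (2025) keep $M$ fixed. Arnaboldi et al. (2025) study stochastic gradient descent for a single layer. We know of no earlier sharp learning threshold for multilayer attention with growing $M$.

**Attention on long sequences –** Boursier and Boyer (2025) and Bohbot et al. (2025) bound the distance of attention to its infinite-length limit. Yang (2026) finds sharp exponents for one Gaussian layer, including the one-layer case of the exponent in Lemma 2.1(a). A central limit theorem for continuous-time attention dynamics appears in arXiv:2612.11871. These works treat the fluctuations as an approximation error, whereas here they carry the signal.

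**Gaps in committee machines –** Aubin et al. (2018) find a computational gap in wide committee machines. Defilippis et al. (2026) relate its size, for fixed links of polynomial growth, to vanishing Hermite coefficients. Our gap has a different cause, the heavy tails of the links (2).

## 2 Fundamental limits of learning from long sequences

### 2.1 Setting and fluctuations

The weights and the inputs $x^1,\dots,x^N$ have independent standard Gaussian entries. The learner sees the inputs and their labels (1). We write w.h.p. for "with probability tending to one" and $|\cdot|$ for the Euclidean norm. Constants may depend on $c$, $\kappa$ and $L$, except where $L\to\infty$.

The following lemma about a single sequence makes (2) precise.

**Lemma 2.1.** *Let $Z_1,\dots,Z_L$ be independent $\mathcal N(0,I_M)$ vectors, and write $z^j=(Z_{1j},\dots,Z_{Hj})$. There is a random continuous function $G_M:\mathbb R^H\to\mathbb R$, determined by $Z$, with*
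$$\sqrt M\,(U_j-Z_{Lj})=G_M(z^j)\quad\text{for all }j.$$
*As $M\to\infty$:*

*(a) $\|T_H-I\|_F^2\le M^{1/3+o(1)}$ w.h.p. In particular $|U-Z_L|^2=o_P(M)$.*

*(b) $G_M-G_M(0)$ converges in law to $\Phi$, locally uniformly.*

*(c) There are deterministic families $\mathcal G_M$ of $e^{o(M)}$ functions such that, w.h.p., some member is within $o(1)$ of $G_M$ uniformly on $[-\log M,\log M]^H$.*

The proof is in Appendix A.

### 2.2 Statistical and computational limits: A common threshold

Let $\bar w_l=w_l/|w_l|$.

**Theorem 2.2.** *Let $D,N,M\to\infty$ with $NM/D\to\kappa\in(0,\infty)$.*

*(i) If $\kappa<1$, then $\langle\hat u,\bar w_l\rangle\to0$ in probability for every unit-norm estimator $\hat u$ and every hidden layer $l$. For the last layer, a polynomial-time unit-norm estimator achieves $\langle\hat u,\bar w_L\rangle^2\to\kappa$.*

*(ii) If $\kappa>1$, a polynomial-time algorithm returns a vector $\hat w$ and an orthogonal projection $\Pi$ of rank $L+1$ such that, for some constants $C,\delta>0$, w.h.p.*
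$$\min_\pm\frac{|\hat w\pm w_L|^2}{D}\le\frac CM,\qquad \min_{l\le H}|\Pi\bar w_l|\ge\delta .$$

The proof is in Appendix B. With fewer than $D$ tokens, the uncertainty on $w_L$ is of order one and masks the fluctuations. With slightly more, a robust regression brings it down to $M^{-1/2}$, the scale of the fluctuations themselves. Every hidden layer then appears in the residuals. The threshold is the same for all of them even when $c<1$, although $\Phi_l$ is then exponentially small in $l$.

### 2.3 Learning curves: The limit of the state evolution

For $r\in[0,\infty)^L$, set
$$q_l=\frac{r_l}{1+r_l},\qquad Z_l=\sqrt{q_l}\,\omega_l+\sqrt{1-q_l}\,\xi_l,$$
where all $\omega_l,\xi_l$ are independent $\mathcal N(0,I_M)$ vectors. Let $y$ be the resulting label, and define
$$e_l^M(r)=\frac1M\,\mathbb E\big|\mathbb E[\xi_l\mid y,\omega]\big|^2,\qquad J_l^M(r)=(1+r_l)\,e_l^M(r).$$
The label is even in each $Z_l$, so the overlap matrix stays diagonal, with entries $q_l$. The state evolution of Troiani et al. (2025, Lemma 2.2 and Theorem 2.3), with side information $\lambda/(1+\lambda)$, then reads
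$$r^{t+1}=\lambda\mathbf 1+\kappa J^M(r^t),\qquad r^0=0.\tag{3}$$
Under their smoothness assumption on the denoiser, it gives the overlaps of GAMP as $D\to\infty$ at fixed $M$. Our remaining results concern this recursion. Let $r^M=\lim_{\lambda\downarrow0}\lim_{t\to\infty}r^t$, let $q^M$ be the corresponding overlaps, and put
$$\rho^M(\kappa)=(r_1^M,\dots,r_H^M,\;r_L^M/M).$$

We now define the limit. For $\rho=(r_1,\dots,r_H,p)\in(0,\infty)^L$, take *scalar* standard Gaussians $\omega_l,\xi_l$ independent of $\Phi$, and consider the channel
$$Y=\sum_{l=1}^H\Phi_l(z_l)+\frac{\xi_L}{\sqrt p},\qquad z_l=\sqrt{q_l}\,\omega_l+\sqrt{1-q_l}\,\xi_l.\tag{4}$$
Set
$$e_l(\rho)=\mathbb E\big(\mathbb E[\xi_l\mid Y,\omega,\Phi]\big)^2,\qquad F_l=(1+r_l)e_l\ \ (l\le H),\qquad F_L=p\,e_L .$$
The limiting recursion is
$$\rho^{t+1}=\epsilon\mathbf 1+\kappa F(\rho^t),\qquad\rho^0=\epsilon\mathbf 1.\tag{5}$$
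Let $\rho^\epsilon=\lim_t\rho^t$ and $\rho^*(\kappa)=\lim_{\epsilon\downarrow0}\rho^\epsilon$. We show in Appendix C that $J^M$ and $F$ are coordinatewise nondecreasing. Hence all these limits exist in $[0,\infty]^L$, and $\rho^*$ is nondecreasing in $\kappa$.

**Theorem 2.3.** *As $M\to\infty$, $\rho^M(\kappa)\to\rho^*(\kappa)$ at every continuity point $\kappa\neq1$ of $\rho^*$, hence for all but countably many $\kappa>0$. Moreover:*

*(i) If $\kappa<1$, then $q_L^M\to\kappa$, and $q_l^M\to0$ for every hidden $l$.*

*(ii) If $\kappa>1$, then $1-q_L^M=O(1/M)$, and $\liminf q_l^M>0$ for every hidden $l$.*

*(iii) If $c=1$, then $r_1^*=\dots=r_H^*$.*

The links are unknown to the learner and change with every sequence. Nevertheless, the limiting curves are those of a learner who is told them.

## 3 The role of depth

Let
$$\kappa_c=\inf\{\kappa:\rho^*(\kappa)=(\infty,\dots,\infty)\}.$$
Above $\kappa_c$, all overlaps tend to one as $M\to\infty$. There are $LD$ weights and $NM$ observed numbers, so parameter counting suggests $\kappa_c=L$.

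**Theorem 3.1.** *(i) We have $L\le\kappa_c<\infty$. For every $\kappa>L$, the recursion $\rho^{t+1}=\kappa F(\rho^t)$ tends to $(\infty,\dots,\infty)$ from every initial condition with sufficiently large coordinates.*

*(ii) Let $c=1$ and $L\to\infty$. Then*
$$L^{2-o(1)}\le\kappa_c\le(1+o(1))\,L^2\log^2L .$$
*Moreover, for any $\delta>0$ and all large $L$, every hidden overlap is at most $1/\log H$ at $\rho^*(\kappa)$ when $\kappa\le L^{2-\delta}$.*

The proof is in Appendix D. Troiani et al. test for a computational gap by comparing informed and uninformed initializations. By this test, a deep network has a hard phase throughout $L<\kappa<L^{2-o(1)}$.

The reason is that $\Phi_l(t)$ has standard deviation of order $e^{t^2/2}$. At a Gaussian argument it therefore has nearly Cauchy tails. Each layer sees the others as a noise of size about $L$, where links of finite variance would give $\sqrt L$.

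## 4 Discussion and conclusions

Long sequences remove the hidden layers from the output, yet $O(D)$ tokens still suffice to learn them. The first $D$ tokens go to the last layer, and then all hidden layers emerge together. Their weak recovery has no computational gap, while their perfect recovery by GAMP becomes hard with depth.

Our results have several limitations:

- Weak recovery here means an overlap that stays positive as $M\to\infty$. We do not claim that the thresholds coincide at fixed $M$.
- Theorems 2.3 and 3.1 take limits in the order $D$, $M$, $L$. The hardness statement concerns GAMP only.
- The labels are noiseless, as in the original model. This matters for a signal of size $M^{-1/2}$.
- We treat rank one and $c\le1$. For $c>1$ the inverse temperatures $\beta_l$ grow with $l$, and our control of extreme tokens does not apply.

## A Proof of Lemma 2.1

Write $E_l=T_l-I$. Its entries are nonnegative and its row sums are bounded by a constant. Each $A(s)$ is a positive diagonal matrix times the positive semidefinite matrix $(e^{s_is_j})$, so its eigenvalues are nonnegative. Hence
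$$\det T_H\ge1.\tag{6}$$

### A.1 Construction and proof of (c)

For $l<m\le L$, define
$$f_{lm}(a)=\frac{\sum_ie^{as_{li}}(T_{l-1}Z_m)_i}{\sum_ie^{as_{li}}}.$$
Then $(T_lZ_m)_j=(T_{l-1}Z_m)_j+f_{lm}(\beta_ls_{lj})/c$. For $z\in\mathbb R^H$, set recursively
$$t_m=z_m+\frac1c\sum_{l<m}f_{lm}(\beta_lt_l),\qquad G_M(z)=\frac{\sqrt M}c\sum_{l\le H}f_{lL}(\beta_lt_l).\tag{7}$$
At $z=z^j$ we have $t_m=s_{mj}$, which gives the identity in the lemma.

Let $b=\sqrt{2\log M}$. W.h.p. all $|Z_{lj}|\le b$. Then $|f_{lm}|\le Cb$. Also $|f'_{lm}|\le Cb^2$, since the derivative is a covariance under the softmax weights.

On $[-2\log M,2\log M]$, round the argument and the value of each $f_{lm}$ to multiples of $M^{-3/4}$. There are at most $\exp(CM^{3/4}\log^2M)$ possible outcomes. By the Lipschitz bound, using the rounded functions in (7) changes $G_M$ by at most $M^{-1/4}(\log M)^C$ on $[-\log M,\log M]^H$. This proves (c).

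### A.2 Proof of (a)

Given $Z_1,\dots,Z_l$, each $f_{lm}(a)$ is a centered Gaussian of bounded variance. A net of mesh $b^{-2}$ gives
$$\sup_{|a|\le Cb}|f_{lm}(a)|=O_P(\sqrt{\log b}).$$
Thus $\|s_l-Z_l\|_\infty=o_P(b)$, and replacing $s_l$ by $Z_l$ changes all logits by $o_P(\log M)$. So w.h.p., entrywise,
$$A_l\le M^{o(1)}\tilde A_l,\qquad \tilde A_l=A(\sqrt{\beta_l}\,Z_l).\tag{8}$$

Next, w.h.p. and uniformly in $|t|\le b$,
$$\sum_ke^{tZ_{lk}}\ge M^{1-o(1)}e^{t^2/2}.$$
To see this, cut $[-b,b]$ into finitely many intervals of length $\epsilon b$. Each has a diverging expected number of points, so w.h.p. it contains at least half that number. The interval containing $t$ then supplies at least $Me^{-t^2/2-C\epsilon b^2}$ terms, each at least $e^{t^2-\epsilon b^2}$.

Dropping the index $l$, we obtain w.h.p.
$$\|\tilde A\|_F^2\le M^{-2+o(1)}\sum_{i,j}e^{2\beta Z_iZ_j-\beta^2Z_j^2}\,\mathbf 1\{|Z_i|\le b\}.$$
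For $i\ne j$, averaging the exponential over $Z_j$ gives at most $e^{2\beta^2Z_i^2/(1+2\beta^2)}\le e^{2Z_i^2/3}$. Such a term therefore has mean at most $be^{b^2/6}=bM^{1/3}$. A diagonal term is at most $e^{Z_i^2}\mathbf 1\{|Z_i|\le b\}$, which has mean at most $bM$. Markov's inequality gives $\|\tilde A_l\|_F^2\le M^{1/3+o(1)}$ w.h.p.

Finally,
$$E_l=E_{l-1}+(A_l+A_lE_{l-1})/c.$$
The matrix $\tilde A_l$ is row-stochastic and independent of $E_{l-1}$. By exchangeability its column sums have mean one. Jensen's inequality in each row gives
$$\mathbb E\big[\|\tilde A_lE_{l-1}\|_F^2\mid E_{l-1}\big]\le\|E_{l-1}\|_F^2 .$$
All entries are nonnegative, so (8) and induction give $\|E_l\|_F^2\le M^{1/3+o(1)}$ w.h.p. for every $l$. For $m>l$ the same bound holds for $|E_lZ_m|^2$, whose conditional mean is $\|E_l\|_F^2$.

### A.3 Proof of (b)

Fix $l$, and let $\eta$ be the vector $E_{l-1}Z_L$ minus its average. For complex $a$ in a fixed disc, put $d_i(a)=e^{as_{li}}-e^{aZ_{li}}$. W.h.p. $|d_i(a)|\le M^{o(1)}|(E_{l-1}Z_l)_i|$, so
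$$\sup_a|d(a)|^2+|\eta|^2\le M^{1/3+o(1)}.$$
Up to an additive constant, which is $o_P(1)$, the function $f_{lL}(a)$ equals
$$\frac{\sum_ie^{aZ_{li}}Z_{Li}+\sum_id_i(a)Z_{Li}+\sum_ie^{aZ_{li}}\eta_i+\sum_id_i(a)\eta_i}{\sum_ie^{aZ_{li}}+\sum_id_i(a)} .$$
We bound the last three sums in the numerator.

- Given $Z_1,\dots,Z_l$, the second sum has second moment $|d(a)|^2$.
- The vector $\eta$ is independent of $Z_l$ and sums to zero. Given $\eta$, the third sum is therefore centered, with second moment at most $C|\eta|^2$.
- The fourth sum is at most $M^{1/3+o(1)}$ by Cauchy–Schwarz.

The supremum of an entire function on a disc is controlled by its $L^2$ norm on a larger disc. Hence all three sums are $o_P(\sqrt M)$ locally uniformly. The denominator, divided by $M$, tends to $e^{a^2/2}$ locally uniformly.

The processes $M^{-1/2}\sum_ie^{aZ_{li}-a^2/2}Z_{Li}$ are tight by the same $L^2$ argument. Their covariance is $e^{aa'}$ within a layer and $1$ across layers. By the central limit theorem they converge jointly to $g_0+\sum_{n\ge1}g_{l,n}a^n/\sqrt{n!}$, with a common $g_0$. Therefore, jointly in $l$,
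$$\sqrt M\big(f_{lL}(a)-f_{lL}(0)\big)\Rightarrow\sum_{n\ge1}g_{l,n}\frac{a^n}{\sqrt{n!}} .$$
The same argument with $Z_m$ in place of $Z_L$ shows $f_{lm}\to0$ locally uniformly. So $t_m\to z_m$ in (7), and (b) follows. ∎

### A.4 Two consequences

Suppose each token carries an extra mark $\chi_j$, and the empirical measure of $(z^j,\chi_j)$ converges to the law of some $(z,\chi)$. This limit is deterministic, so (b) and the continuous mapping theorem give
$$\frac1M\sum_j\delta_{(z^j,\;\chi_j,\;G_M(z^j)-G_M(0))}\ \Rightarrow\ \mathrm{Law}\big(z,\chi,\Phi(z)\mid\Phi\big),\tag{9}$$
jointly with (b), where $\Phi$ is independent of $(z,\chi)$.

**Lemma A.1.** *Suppose the vectors $(Z_{1j},\dots,Z_{Lj},\chi_j)$ are i.i.d. centered Gaussian, with $Z$ standard and $\operatorname{Var}\chi_j\le K$. Their law may depend on $M$. Put*
$$R_j=G_M(z^j)+\chi_j,\qquad\psi_j=\frac1M\sum_k\operatorname{sign}(R_j-R_k).$$
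*There is $\delta_0=\delta_0(K)>0$ such that, for large $M$ and every hidden $l$,*
$$\mathbb E\min\big\{1,\langle Z_l,\psi\rangle^2/M^2\big\}\ge\delta_0 .$$

*Proof.* Otherwise the expectation tends to zero along a subsequence on which the covariance of $(z,\chi)$ converges. Given $\Phi$, the variable $Y=\Phi(z)+\chi$ is a nonconstant analytic function of a Gaussian vector, so it has no atoms. By (9),
$$\langle Z_l,\psi\rangle/M\Rightarrow\mathbb E[z_l\operatorname{sign}(Y-Y')\mid\Phi],$$
where $Y'$ is a conditionally independent copy. If $g_{l,1}\to\infty$ with the other coefficients fixed, the right side tends to $\mathbb E[z_l\operatorname{sign}(z_l-z_l')]>0$. It is therefore nonzero with positive probability, a contradiction. ∎

## B Proof of Theorem 2.2

Given the weights, the sequences are i.i.d., and the indices of a token have covariance $I_L+O_P(D^{-1/2})$. The indices of one sequence thus have relative entropy $O_P(M/D)=o_P(1)$ from the standard Gaussian law. By Pinsker's inequality, Lemmas 2.1 and A.1 apply to each sequence up to an error $o_P(1)$ in total variation.

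Let $n=NM$, and let $X\in\mathbb R^{D\times n}$ collect all tokens. We use the following bound (Davidson and Szarek, 2001). For $k\le m$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

### B.1 Impossibility for $\kappa<1$

We may give the estimator the concatenation $\mathbf U\in\mathbb R^n$ of the vectors $U^\mu$. Let $\mathcal T=I+\mathcal E$ be block diagonal with blocks $T_H^\mu$. Each block of $\mathcal E$ has squared Frobenius norm at most $CM$ always, and $o_P(M)$ by Lemma 2.1(a). Hence $\|\mathcal E\|_F^2=o_P(n)$.

Put $\Sigma=X^\top X/D$. Its condition number is bounded w.h.p. because $\kappa<1$. Given $X$ and the hidden weights, $\mathbf U$ has law $P=\mathcal N(0,\mathcal T\Sigma\mathcal T^\top)$. With $Q=\mathcal N(0,\Sigma)$,
$$\mathrm{KL}(P\|Q)=\operatorname{tr}\mathcal E+\tfrac12\|\Sigma^{-1/2}\mathcal E\Sigma^{1/2}\|_F^2-\log\det\mathcal T=o_P(D).$$
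Here we used (6) and $\operatorname{tr}\mathcal E\le\sqrt n\|\mathcal E\|_F$.

Let $\mathcal A=\{|\langle\hat u,\bar w_l\rangle|>\delta\}$. Under $Q$ the estimator is independent of $w_l$, so $\mathbb E\,Q(\mathcal A)\le2e^{-\delta^2D/2}$. Thus $Q(\mathcal A)\le e^{-\delta^2D/4}$ w.h.p. The entropy inequality
$$P(\mathcal A)\log\big(1/Q(\mathcal A)\big)\le\mathrm{KL}(P\|Q)+\log2$$
gives $P(\mathcal A)=o_P(1)$.

### B.2 Aligning the signs

We first record a spectral fact. Let $V\subset\mathbb R^D$ be a subspace of bounded dimension, independent of the sequences. Let each $a^\mu\in\mathbb R^M$ be a unit vector that depends on the sequences only through $\Pi_Vx^\mu$. Let $B$ have columns $x^\mu a^\mu/\sqrt D$, and put $S=\Pi_VB$. The columns of $B-S$ are i.i.d. $\mathcal N(0,\Pi_{V^\perp}/D)$. Since $N=o(D)$,
$$\|B^\top B-I-S^\top S\|_{\rm op}=o_P(1),\qquad\|S\|_F^2\le\|\Pi_VX\|_F^2/D\le C\ \text{ w.h.p.}\tag{10}$$

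The labels give $\varepsilon_\mu U^\mu$ with unknown signs $\varepsilon_\mu$. Take $a^\mu=\varepsilon_\mu U^\mu/|U^\mu|$ and $V=\operatorname{span}(w_1,\dots,w_L)$. By Lemma 2.1(a), column $\mu$ of $S$ is $\sqrt{M/D}\,(\varepsilon_\mu\bar w_L+o_P(1))$. The squared errors are uniformly integrable, being at most $2+2\|\Pi_Vx^\mu\|_F^2/M$. So, in operator norm,
$$B^\top B=I+\kappa\,\varepsilon\varepsilon^\top/N+o_P(1).$$
The signs of the top eigenvector recover all but $o_P(N)$ of the $\varepsilon_\mu$, up to a global sign that we suppress. Call the corrected vector $\hat{\mathbf U}$.

For $\kappa<1$ we have $|\hat{\mathbf U}-X^\top w_L/\sqrt D|^2=o_P(n)$. Indeed, $|\mathcal EX^\top w_L|^2/D$ has conditional mean at most $\|\Sigma\|_{\rm op}\|\mathcal E\|_F^2$, and the wrong signs contribute $o_P(n)$ by uniform integrability of $|Z_L^\mu|^2/M$. The minimum-norm solution of $X^\top w/\sqrt D=\hat{\mathbf U}$ is therefore within $o_P(\sqrt D)$ of the projection of $w_L$ on the range of $X$. Its squared overlap tends to $\kappa$, which completes (i).

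### B.3 The last layer for $\kappa>1$

Fix $\kappa_1\in(1,\kappa)$. In this step $X$ and $\hat{\mathbf U}$ refer to a first batch of sequences, with $(\kappa_1+o(1))D$ tokens. Let $\nabla$ take differences of consecutive tokens within each sequence. It removes the constant in (2), and it has $n'=(\kappa_1+o(1))D$ rows. We use $\ell_1$ decoding (Candès and Tao, 2005):
$$\hat w\in\arg\min_w\big\|\nabla(\hat{\mathbf U}-X^\top w/\sqrt D)\big\|_1 .$$

We need a Kashin-type inequality: for some $\gamma>0$, w.h.p.
$$\|\nabla X^\top h\|_1\ge\gamma D|h|\quad\text{for all }h.\tag{11}$$
For a fixed unit $h$, the vector $\nabla X^\top h$ has density at most one, because each difference has conditional variance one given the earlier tokens. The $\ell_1$ ball of radius $2\gamma D$ has volume at most $(4e\gamma)^{n'}$. Also, w.h.p. $\|\nabla X^\top h\|_1\le C_0D|h|$ for all $h$. A net of the sphere of mesh $\gamma/C_0$ then bounds the failure probability of (11) by
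$$(3C_0/\gamma)^D(4e\gamma)^{n'}+o(1).$$
This vanishes for small $\gamma$, since $\kappa_1>1$.

By Cauchy–Schwarz, there is $\epsilon>0$ such that w.h.p. $\|(\nabla X^\top h)_{\mathcal I}\|_1\le\gamma D|h|/4$ for all $h$ and all sets $\mathcal I$ of at most $\epsilon D$ rows.

Let $\zeta=\nabla(\hat{\mathbf U}-X^\top w_L/\sqrt D)$. By (9), Section B.2 and the law of large numbers over sequences, there is $K$ such that w.h.p. the set $\mathcal I=\{i:|\zeta_i|>K/\sqrt M\}$ has at most $\epsilon D$ elements. Put $h=(\hat w-w_L)/\sqrt D$ and $v=\nabla X^\top h$. Optimality gives $\|\zeta-v\|_1\le\|\zeta\|_1$, and hence
$$\gamma D|h|/2\le\|v_{\mathcal I^c}\|_1-\|v_{\mathcal I}\|_1\le2\|\zeta_{\mathcal I^c}\|_1\le2n'K/\sqrt M .$$
So $|h|^2\le C/M$ w.h.p.

### B.4 The hidden layers for $\kappa>1$

Condition on the weights and on $\hat w$, and use the remaining sequences. In each of them, choose the sign of $U$ that makes $\langle U,x^\top\hat w\rangle$ positive. For a given sequence this choice is correct w.h.p. The residuals are then
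$$R_j=\sqrt M\big(U-x^\top\hat w/\sqrt D\big)_j=G_M(z^j)-\sqrt M\,(x^\top h)_j ,$$
and Lemma A.1 applies because $M|h|^2\le C$.

Form $\psi$ from these residuals and take $a=\psi/|\psi|$, or any fixed unit vector if $\psi=0$. Build $B$ and $S$ as in Section B.2, with $V=\operatorname{span}(w_1,\dots,w_L,\hat w)$. Since $|\psi|^2\le M$, the law of large numbers gives, w.h.p. for every hidden $l$,
$$|S^\top\bar w_l|^2=\frac1{|w_l|^2}\sum_\mu\langle Z_l^\mu,a^\mu\rangle^2\ge\delta_1:=(\kappa-\kappa_1)\delta_0/2 .$$

Let $\Pi$ project on the top $L+1$ left singular vectors of $B$. By (10), the corresponding singular values are bounded, and all the others are $1+o_P(1)$. Using $B^\top\bar w_l=S^\top\bar w_l$,
$$C|\Pi\bar w_l|^2+o_P(1)\ \ge\ \bar w_l^\top B(B^\top B-I)B^\top\bar w_l\ =\ |SS^\top\bar w_l|^2+o_P(1)\ \ge\ \delta_1^2+o_P(1).$$
This proves (ii). ∎

## C Proof of Theorem 2.3

### C.1 Preliminaries

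For any observation $O$,
$$\mathbb E\big(\mathbb E[\xi\mid O]\big)^2=\sup_\phi\mathbb E\big[2\xi\phi(O)-\phi(O)^2\big].\tag{12}$$
Revealing more information increases this quantity. Replacing $\xi$ by a truncation $\bar\xi$ changes its square root by at most $\|\xi-\bar\xi\|_{L^2}$.

*Monotonicity.* Take independent Brownian motions with $\mathsf B_l(1)=Z_l$ and $\mathsf B_l(q_l)=\sqrt{q_l}\,\omega_l$. Let $\mathcal F_q$ be generated by their paths up to the times $q_l$, and put $\mathsf S_l(q)=(\mathsf B_l(1)-\mathsf B_l(q_l))/(1-q_l)$. By the Markov property,
$$MJ_l^M=\mathbb E\big|\mathbb E[\mathsf S_l(q)\mid y,\mathcal F_q]\big|^2.$$
For $q\le q'$, the Brownian bridge formula gives $\mathbb E[\mathsf S_l(q')\mid Z,\mathcal F_q]=\mathsf S_l(q)$. By Jensen's inequality, $J^M$ is nondecreasing.

*Continuity.* Consider a scalar channel $Y=G(\xi_1,\dots,\xi_H)+\sqrt\tau\,\xi_L$ with $\tau>0$. For bounded continuous $\phi$, the posterior mean of $\phi(\xi_l)$ is a ratio of two Gaussian integrals with bounded integrands and a positive denominator. It is thus continuous in $(Y,\tau,G)$, with locally uniform convergence for $G$. By truncation, $\mathbb E(\mathbb E[\xi_l\mid Y])^2$ is continuous in $(\tau,G)$. In particular $F$ is continuous.

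### C.2 Convergence of the channel

**Lemma C.1.** *For every $\rho\in(0,\infty)^L$ and $l\le L$, we have $e_l^M(r_1,\dots,r_H,Mp)\to e_l(\rho)$.*

*Proof.* Put $\tau=M(1-q_L)$, which tends to $1/p$, and
$$R_j=\sqrt M\,(U_j-\sqrt{q_L}\,\omega_{Lj})=G_M(z^j)+\sqrt\tau\,\xi_{Lj}.\tag{13}$$
The label is a function of $(R,\omega)$. Conversely, $\langle U,\omega_L\rangle>0$ w.h.p., so $R$ can be computed from $(y,\omega)$ w.h.p. Write $\omega^j=(\omega_{1j},\dots,\omega_{Hj})$.

*Lower bound.* Let $\tilde R$ be $R$ minus its median. Let $\tilde Y$ be $Y$ minus its median given $\Phi$, which is unique because the density is positive. By (9), the empirical law of $(\tilde R_j,\omega^j,\xi_{lj})$ converges to the law of $(\tilde Y,\omega,\xi_l)$ given $\Phi$.

For smooth compactly supported $\phi(\tilde Y,\omega)$, Gaussian integration by parts gives
$$\mathbb E[\xi_l\phi\mid\Phi]=r_l^{-1/2}\,\mathbb E[\omega_l\phi-\partial_{\omega_l}\phi\mid\Phi]\quad(l\le H),\qquad \mathbb E[\xi_L\phi\mid\Phi]=p^{-1/2}\,\mathbb E[\partial_{\tilde Y}\phi\mid\Phi].$$
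The first identity uses the variable $\sqrt{1-q_l}\,\omega_l-\sqrt{q_l}\,\xi_l$, which is independent of $z_l$. So the score
$$\mathcal S(\phi)=\mathbb E[2\xi_l\phi-\phi^2\mid\Phi]$$
is consistently estimated by an empirical average over the observed pairs $(\tilde R_j,\omega^j)$.

Among $\phi_1,\dots,\phi_k$, select the function with the best estimated score, and use it in (12) for every token. This gives $\liminf e_l^M\ge\mathbb E\max_{i\le k}\mathcal S(\phi_i)$. Along a dense sequence of test functions, the right side increases to $e_l(\rho)$.

*Upper bound.* We must show that the dependence between tokens carries no further information. We use a covering argument in the spirit of Chatterjee and Dembo (2016).

Let $P$ be the true law of $(\omega,Z_1,\dots,Z_H,R)$. For $G\in\mathcal G_M$, let $Q_G$ be the law under which instead $R_j=G(z^j)+\sqrt\tau\,\tilde\xi_j$, with independent standard Gaussians $\tilde\xi_j$. Given the other variables, the true $R$ is an affine function of $\xi_L$ with linear part $\sqrt\tau\,T_H$. Hence
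$$\frac{dP}{dQ_G}=\frac{\exp\big((|\tilde\xi|^2-|\xi_L|^2)/2\big)}{\det T_H},\qquad\tilde\xi_j=\frac{R_j-G(z^j)}{\sqrt\tau}.$$
Let $\hat G\in\mathcal G_M$ be the approximation from Lemma 2.1(c). W.h.p. $|\xi_L|^2\le2M$ and, for $G=\hat G$, $\|\tilde\xi-\xi_L\|_\infty=o(1)$. On this event intersected with $\{\hat G=G\}$, (6) gives $dP/dQ_G\le e^{o(M)}$.

Fix a bounded Lipschitz $\phi$, and let $a_j=\mathbb E_P[\phi(\xi_{lj})\mid R,\omega]$. Let $m_G(R_j,\omega^j)$ be the same posterior mean under $Q_G$, reading $\tilde\xi_j$ for $\xi_{lj}$ if $l=L$. Under $Q_G$ the tokens are independent given $(R,\omega)$. By Hoeffding's inequality,
$$Q_G\Big(\Big|\frac1M\sum_ja_j\big(\phi(\xi_{lj})-m_G(R_j,\omega^j)\big)\Big|>\delta\Big)\le2e^{-\delta^2M/C}.$$
Multiply by the density bound and sum over the $e^{o(M)}$ choices of $G$. It follows that this average, at $G=\hat G$, tends to zero under $P$. Therefore
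$$\mathbb E\frac1M\sum_ja_j^2=\mathbb E\frac1M\sum_ja_j\phi(\xi_{lj})=\mathbb E\frac1M\sum_ja_j\,m_{\hat G}(R_j,\omega^j)+o(1).$$
By Cauchy–Schwarz,
$$\limsup\mathbb E\frac1M\sum_ja_j^2\le\lim\mathbb E\frac1M\sum_jm_{\hat G}(R_j,\omega^j)^2=\mathbb E\big(\mathbb E[\phi(\xi_l)\mid Y,\omega,\Phi]\big)^2 .$$
For the last equality, subtract $G_M(0)$ from both $\hat G$ and $R$, which leaves $m_{\hat G}$ unchanged, and use (9) and continuity. Letting $\phi$ run through truncations of the identity completes the proof. ∎

Define $F^M(\rho)$ as $J^M(r_1,\dots,r_H,Mp)$ with its last coordinate divided by $M$. Lemma C.1 gives $F^M\to F$ pointwise, so $F$ is nondecreasing too.

**Lemma C.2.** *If $\rho_l\to\infty$ while another coordinate $\rho_m$ stays bounded, then $e_l(\rho)\to0$.*

*Proof.* By monotonicity we may fix $\rho_m$ at an upper bound. Reveal all $\xi_k$ with $k\ne l,m$, and condition on $(\omega,\Phi)$. Term $m$ of (4) is a nonconstant analytic function of a Gaussian, so it has a density. Term $l$ tends to zero after subtracting a known constant. Translation is continuous in $L^1$, so the observation becomes independent of $\xi_l$ in total variation. Truncation and (12) give the claim. ∎

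### C.3 Leaving the uninformative point

**Lemma C.3.** *Let $\psi\in[-1,1]^M$ be a permutation-equivariant function of $Z$ and $(\omega_m)_{m\ne l}$. Suppose the products $\psi_j\psi_k$ can be computed from $(y,\omega)$. With $\Gamma=\mathbb E[Z_{l1}Z_{l2}\psi_1\psi_2]$,*
$$J_l^M(r)\ge\frac{\Gamma^2\,r_l}{r_l+1/(M-1)} .$$

*Proof.* Write $q=q_l$ and
$$\omega_l=\sqrt q\,Z_l+\sqrt{1-q}\,\zeta,\qquad\xi_l=\sqrt{1-q}\,Z_l-\sqrt q\,\zeta,$$
where $\zeta$ is standard Gaussian and independent of $(Z,\psi)$. The statistic $\phi=\frac1{M-1}\sum_{k\ge2}\psi_1\psi_k\omega_{lk}$ satisfies
$$\mathbb E[\xi_{l1}\phi]=\sqrt{q(1-q)}\,\Gamma,\qquad\mathbb E\phi^2\le q+\frac{1-q}{M-1}.$$
Now use $e_l^M\ge(\mathbb E\,\xi_{l1}\phi)^2/\mathbb E\phi^2$. ∎

Note that $\Gamma$ does not depend on $r_l$, and that $\Gamma=\mathbb E\langle Z_l,\psi\rangle^2/M^2+O(1/M)$.

Let $r=\lim_tr^t$ in (3) for some $\lambda>0$, so that all its coordinates are positive. By monotonicity,
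$$r\ge\kappa J^M(r')\quad\text{whenever each }r'_m\text{ is zero or strictly less than }r_m.\tag{14}$$
The same holds for $r^M$, by letting $\lambda\downarrow0$. Apply Lemma C.3 in (14), let $r'_l\uparrow r_l$, and divide by $r_l$ if it is finite. The resulting bound does not depend on $\lambda$, so
$$r_l^M\ge\kappa\Gamma^2-\frac1{M-1}.\tag{15}$$

*The last layer.* Take $\psi_j=\operatorname{sign}U_j$. Then $\Gamma\to2/\pi$ by Lemma 2.1(a), so $r_L^M$ is bounded below.

Suppose $r_L^M=o(M)$ along a subsequence, and take $r'=(0,\dots,0,(1-1/M)r_L^M)$. In (13) we now have $\tau\to\infty$, and the sign of $U$ is still identified w.h.p. By (9), $\tilde R_j/\sqrt\tau-\xi_{Lj}\to0$ in probability. Hence $e_L^M(r')\to1$, and (14) gives
$$r_L^M\ge(\kappa-o(1))(1+r_L^M).$$
If $\kappa>1$ this is impossible, so $r_L^M>Mp_0$ for some $p_0>0$ and all large $M$. If $\kappa<1$, then $e_L^M\le1$ gives $r_L^M\le\kappa/(1-\kappa)$, and so $q_L^M\to\kappa$.

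*The hidden layers.* Let $\kappa>1$. Take $r'_L=Mp_0$, and form $\psi$ as in Lemma A.1 from the residuals (13), computed with the estimated sign. Then $\liminf\Gamma\ge\delta_0$, and (15) gives $\liminf r_l^M>0$. This proves part (ii) of the theorem.

### C.4 Convergence of the fixed points

*Upper bound.* The coordinates of $\rho^\epsilon$ are all finite or all infinite. Otherwise, for a diverging coordinate, Lemma C.2 would give $\rho_l^{t+1}=\epsilon+o(\rho_l^t)$, although the iterates increase.

If they are finite, then $\rho^\epsilon=\epsilon\mathbf 1+\kappa F(\rho^\epsilon)$ by continuity. So $\lambda\mathbf 1+\kappa F^M(\rho^\epsilon)\le\rho^\epsilon$ for large $M$ and $\lambda<\epsilon/2$. Induction in (3) gives $\rho^M\le\rho^\epsilon$. The infinite case is trivial, and letting $\epsilon\downarrow0$ gives
$$\limsup\rho^M(\kappa)\le\rho^*(\kappa).$$

*Lower bound for $\kappa>1$.* Let $\bar\rho$ be a subsequential limit of $\rho^M$. Its coordinates are positive by Section C.3. By (14) and Lemma C.1, $\kappa F(\rho)\le\bar\rho$ whenever $\rho<\bar\rho$ in every coordinate.

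Take $\kappa'<\kappa$ and $\epsilon<(1-\kappa'/\kappa)\min_l\bar\rho_l$. By induction, the iterates of (5) at $\kappa'$ stay strictly below $\bar\rho$. Hence $\rho^*(\kappa')\le\bar\rho$, which gives convergence at continuity points.

*The case $\kappa<1$.* Since $e_L\le1$, the iterates satisfy $p^t\le\epsilon/(1-\kappa)$. For fixed $\delta>0$ and hidden $l$, continuity applied to $\sqrt p\,Y$ gives $e_l(\delta,\dots,\delta,p)\to0$ as $p\to0$. For small $\epsilon$, the hidden coordinates therefore never exceed $\delta$. Thus $\rho^*=0$, which completes (i).

Finally, for $c=1$ the links are i.i.d., so (5) is symmetric in the hidden layers. This gives (iii). ∎

## D Proof of Theorem 3.1

We use the following consequence of monotonicity:
$$\kappa F(\rho)<\rho\ \text{ in every coordinate}\quad\Longrightarrow\quad\rho^*(\kappa)\le\rho.\tag{16}$$

### D.1 Near perfect recovery

Fix $a\in(0,\infty)^L$, and let $\rho=ta$ with $t\to\infty$. Put $d_l=\Phi_l'(\omega_l)$ for $l\le H$, and $d_L=1$. Locally uniformly in $\xi$,
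$$\sqrt t\,\Big(Y-\sum_{l\le H}\Phi_l(\sqrt{q_l}\,\omega_l)\Big)\to\sum_{l\le L}\frac{d_l\xi_l}{\sqrt{a_l}} .$$
By continuity,
$$e_l(ta)\to\mathbb E\,\frac{d_l^2/a_l}{\sum_md_m^2/a_m}.$$

These limits sum to one. They are the partial derivatives of $\Lambda(u)=\mathbb E\log\sum_me^{u_m}d_m^2$ at $u=-\log a$. Each $\log d_m^2$ is integrable, and $\Lambda(u)\ge\max_m(u_m+\mathbb E\log d_m^2)$. So $\Lambda$ attains its minimum on the hyperplane $\sum_mu_m=0$. At the minimizer all partial derivatives equal $1/L$. For the corresponding $a$,
$$F_l(ta)/(ta_l)\to1/L\quad\text{for every }l.$$

If $\kappa<L$, then (16) applies at $ta$ for large $t$, so $\kappa_c\ge L$. If $\kappa>L$, there are $\delta,t_0>0$ with $\kappa F(ta)\ge(1+\delta)ta$ for all $t\ge t_0$. The iterates from any $\rho^0\ge t_0a$ then diverge geometrically.

### D.2 Upper bound on $\kappa_c$

At a finite fixed point of (5), $\kappa e_l<1$ for every $l$. It thus suffices to bound $\max_le_l(\rho)$ from below, uniformly in $\rho$.

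Let $\nu=\max(1-q_1,\dots,1-q_H,1/p)$, and let $l$ be an index attaining the maximum. The variable
$$\Delta=\nu^{-1/2}\Big(Y-\sum_{m\le H}\Phi_m(\sqrt{q_m}\,\omega_m)\Big)$$
is a function of $(Y,\omega,\Phi)$. Given $\omega$ and $\xi_1,\dots,\xi_H$, it is a centered Gaussian in the variables $(g,\xi_L)$. Since $\operatorname{Var}\Phi_m'(t)\le c^{-2}(1+t^2)e^{t^2}$, its conditional variance $\mathsf V$ satisfies
$$\mathsf V\le1+c^{-2}\sum_{m\le H}\xi_m^2(1+u_m^2)e^{u_m^2},\qquad u_m=\max(|z_m|,|\omega_m|).$$
Gaussian integration by parts gives
$$\mathbb E[\xi_l\,g_{l,1}\sin\theta\Delta]=\frac{\theta\beta_l}c\,\mathbb E\big[\xi_l^2e^{-\theta^2\mathsf V/2}\big]\quad\text{if }l\le H,$$
$$\mathbb E[\xi_L\sin\theta\Delta]=\theta\,\mathbb E\,e^{-\theta^2\mathsf V/2}\quad\text{if }l=L .$$
Both test functions have $L^2$ norm at most one, so these quantities are lower bounds for $\sqrt{e_l}$. The variable $\mathsf V$ is tight uniformly in $\rho$. Taking $\theta=1$ shows $\kappa_c<\infty$ and completes (i).

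Now let $c=1$, $H\to\infty$ and $b=\sqrt{2\log H}$. W.h.p. all $|z_m|,|\omega_m|,|\xi_m|$ are at most $b$. For a standard Gaussian $z$,
$$\mathbb E\big[e^{z^2}\mathbf 1\{|z|\le b\}\big]\le CH/b.$$
Hence $\mathsf V=O_P(H^2b^3)$, uniformly in $\rho$. With $\theta=1/(H\log H)$ we get $\theta^2\mathsf V\to0$ in probability. So $\max_le_l\ge(1-o(1))\theta^2$, which is the upper bound in (ii).

### D.3 Lower bound on $\kappa_c$

Keep $c=1$ and $b=\sqrt{2\log H}$, and set every hidden overlap to $q=1/\log H$. We claim that, uniformly in $p$,
$$e_1\le H^{-2+o(1)}.\tag{17}$$
Given (17) and $\kappa\le L^{2-\delta}$, symmetry gives $\kappa e_l<q$, that is $\kappa F_l<r_l$, for every hidden $l$. By Lemma C.2 we can choose $p$ so large that $\kappa e_L<1$. Then (16) gives the remaining statements of (ii).

To prove (17), fix a small $\epsilon>0$ and write $X_m=\Phi_m(z_m)$.

*Step 1: a typical link has a Cauchy component.* We can write $\Phi_m(t)=e^{t^2/2}\Psi(t)-\Psi(0)$, where $\Psi$ is the smooth stationary Gaussian process with covariance $e^{-(t-t')^2/2}$. This uses one extra independent Gaussian coefficient, which we treat as known. Call layer $m$ *good* if:

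- $|\omega_m|\le b$;
- $|\Psi|+|\Psi'|\le b$ on $[0,3b]$;
- $\Psi$ takes a value above $1$ and a value below $-1$ on every subinterval of $[0,3b]$ of length $\epsilon b$.

A given layer is good w.h.p. The second condition follows from stationarity and Chebyshev's inequality on unit intervals. For the third, it suffices to check finitely many intervals of length $\epsilon b/2$. Each contains arbitrarily many widely spaced points, at which the values of $\Psi$ are asymptotically independent.

Take a good layer and $|x|\le H^4$. Define $t_0\ge0$ by $e^{t_0^2/2}=|x|+b$, so that $t_0\le(2+o(1))b$. By the intermediate value theorem, $\Phi_m(t)=x$ for some $t\in[t_0,t_0+\epsilon b]$. At this point,
$$e^{t^2}\le(|x|+b)^2H^{10\epsilon},\qquad|\Phi_m'(t)|\le4b^2e^{t^2/2}.$$
Since $q\to0$, the density of $z_m$ given $\omega_m$ is at least $H^{-o(1)}e^{-t^2/2}$ there. By the change of variables formula, the density of $X_m$ given $(\omega_m,\Phi_m)$ is at least
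$$\frac{H^{-11\epsilon}}{1+x^2}\quad\text{for almost every }|x|\le H^4.\tag{18}$$

*Step 2: reduction to Cauchy noise.* Let $\mu$ be the Cauchy density of scale $\sigma=H^{1-12\epsilon}$. Let $\mu'$ be $\mu$ conditioned on $[-H^4,H^4]$. By (18), the conditional law of $X_m$ in a good layer dominates $H^{-1+\epsilon}\mu'$. As in Nummelin splitting, we may generate $X_m$ by tossing a coin with success probability $H^{-1+\epsilon}$, and drawing from $\mu'$ on success.

Except with probability at most $e^{-H^\epsilon/3}$, some layer $m\ge2$ is good and succeeds. Reveal the coins, $\xi_L$, and all $X_m$ with $m\ge2$ other than the first success. This can only increase $e_1$. The information about $\xi_1$ is now $(X_1+W,\omega_1,\Phi_1)$, with $W\sim\mu'$ independent.

Replace $\xi_1$ by $\bar\xi=\xi_1\mathbf 1\{|\xi_1|\le2b\}$. This changes the square root of (12) by $O(bH^{-2})$, and test functions may then be taken bounded by $2b$. Next ignore the event of no success, replace $\mu'$ by $\mu$, and replace $X_1$ by $\bar X=X_1\mathbf 1\{|z_1|\le2b\}$. These changes cost $O(H^{-3})$ in total variation, and so $O(b^2H^{-3})$ in (12).

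*Step 3: the Cauchy channel.* Condition on $(\omega_1,\Phi_1)$. Let $\mathbb E_1$ average over $\xi_1$, and put $\mathsf m=\mathbb E_1|\bar X|$.

Suppose $\mathsf m\le\sigma/2$. Then $|\bar X|\le\sigma$ with probability at least $1/2$, so $\mathbb E_1\mu(u-\bar X)\ge\mu(u)/6$. Direct integration gives
$$\int\frac{(\mu(u-x)-\mu(u))^2}{\mu(u)}\,du=\frac{x^2}{2\sigma^2}.$$
Since $\mathbb E_1\bar\xi=0$, Minkowski's inequality bounds the conditional value of (12):
$$\int\frac{\big(\mathbb E_1\,\bar\xi\,[\mu(u-\bar X)-\mu(u)]\big)^2}{\mathbb E_1\,\mu(u-\bar X)}\,du\le\frac{12\,b^2\,\mathsf m^2}{\sigma^2}.$$
If $\mathsf m>\sigma/2$ the same bound holds, because the left side is at most one.

Finally, $\operatorname{Var}\Phi_1(t)\le e^{t^2}$. For standard Gaussians $z,z'$ with correlation $q$, this gives
$$\mathbb E\,\mathsf m^2\le\mathbb E\big[e^{(z^2+z'^2)/2}\,\mathbf 1\{|z|,|z'|\le2b\}\big]\le Cb^2 .$$
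The last step holds because $qb^2=2$, so the joint density is at most $Ce^{-(z^2+z'^2)/2}$ on this square.

Altogether $e_1\le H^{-2+24\epsilon+o(1)}$. Since $\epsilon$ is arbitrary, (17) follows. ∎
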